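# Dynamical Universality of Gaussian Random Neural Networks at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory predicts that a network of $n$ randomly coupled neurons becomes chaotic when its disorder parameter $\sigma$ exceeds one. We study finite networks at the transition itself. The couplings are independent and Gaussian, and the sigmoid is odd and analytic near zero with a negative cubic term, like $\tanh$. Fix a precision and any Lipschitz flow with a compact trapping region. We prove that, with probability tending to one, the network has a compact forward-invariant set on which a readout follows this flow forever, up to the given error per unit of rescaled time. No weight is adjusted. This holds for $1-c_0\sqrt{\log n/n}\le\sigma\le1+n^{-\alpha}$, where $\alpha>1/4$ and $c_0>0$ depends on the flow, the precision and $\alpha$. In particular, the topological entropy is positive at $\sigma=1$ and slightly below. We do not claim that these invariant sets attract. They arise from clusters of oscillating modes with nearly equal growth rates.

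---

Neural circuits are often thought to gain a wide repertoire of behaviors by operating close to an instability. The standard setting for this idea is the random neural network

$$\dot x_i=-x_i+\sum_{j=1}^nJ_{ij}S(x_j),\tag{1}$$

with independent couplings $J_{ij}\sim\mathcal N(0,\sigma^2/n)$. We assume that $S$ is odd, Lipschitz and real analytic near $0$, with $S'(0)=1$ and $S'''(0)<0$. After rescaling, $S(x)=x-x^3/3+O(x^5)$.

For infinite $n$, mean-field theory places a transition to chaos at $\sigma=1$ [1]. Wainrib and Touboul [2] asked what happens in phase space at that point. They proposed that dynamical complexity is caused by an exponential growth of the number of equilibria. The growth rate of the mean number is now known to be asymptotic to $(2/3)^4(\sigma-1)^3$ for $\tanh$ [3,4], and Lyapunov spectra have been computed for fixed $\sigma>1$ [5]. These quantities say little about the critical point, where the rate and the mean-field exponent vanish. Simulations of finite networks do show cycles, tori and chaos near it [6].

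We show that a critical network already contains any prescribed finite-dimensional dynamics.

**Theorem 1.** *Let $\varphi_s$ be the flow of a Lipschitz vector field on $\mathbb R^d$, and let $D$ be compact with $\varphi_1(D)\subset\operatorname{int}D$. Fix $\delta>0$ and $\alpha\in(1/4,1/2)$. There are $c_0>0$, an integer $m$, and a continuous map $Y_0$ from an open subset of $\mathbb R^{m-1}$ to $\mathbb R^d$ with the following property. Let $\kappa>0$, and let $\sigma=\sigma_n$ satisfy*

$$1-c_0\sqrt{\log n/n}\le\sigma\le1+n^{-\alpha}.\tag{2}$$

*With probability tending to one, there exist a compact forward-invariant set $\mathcal X$ of (1), linear forms $L_1,\dots,L_m:\mathbb R^n\to\mathbb C$, and a time unit $0<t_n\le n^{1/4+\kappa}/\max(\sigma-1,n^{-1/2})$, such that the readout*

$$Y(x)=Y_0\big((\log|L_kx/L_mx|^2)_{k<m}\big)$$

*is defined on $\mathcal X$ and:*

*(a) there is a continuous map $\iota:D\to\mathcal X$ with $Y\circ\iota=\mathrm{id}$;*

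*(b) every solution with $x(0)\in\mathcal X$ satisfies $|Y(x(st_n))-\varphi_s(Y(x(0)))|\le\delta$ for $0\le s\le1$.*

Since $\mathcal X$ is forward invariant, (b) applies at all later times, at fixed $n$. Combined with the continuity in (a), this transfers chaos from the target flow to the network.

**Corollary 2.** *For each $\alpha\in(1/4,1/2)$ there is $c_0>0$ such that, under (2) and for every $\kappa>0$, with probability tending to one the flow (1) has a compact forward-invariant set of topological entropy at least $n^{-1/4-\kappa}\max(\sigma-1,n^{-1/2})$. At $\sigma=1$ this bound is $n^{-3/4-\kappa}$.*

Recurrent networks are known to approximate arbitrary flows when their weights are designed or trained [7]. Realization of vector fields on invariant manifolds by a choice of coefficients is also classical [8]. Here the matrix is a typical sample, and only the initial state and the readout are chosen.

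The mechanism is as follows. At $\sigma=1$ the origin has about $n^{1/4}$ weakly unstable oscillating modes. The nonlinearity damps all of them equally, apart from a small random interaction. Some groups of $m$ modes have such close growth rates that this interaction decides their competition, which then obeys a replicator equation with a Gaussian matrix. There are enough groups for any prescribed matrix to be approximated. We first find the groups, then derive their dynamics, and finally choose the matrix.

*Conventions.* We fix $m$, then a small $c>0$ depending on $m$ and $\alpha$, then a much smaller $\kappa>0$. Constants in exponents $O(c)$ and $O(\kappa)$ depend only on $m$, and $A\preccurlyeq B$ means $A\le n^{O(\kappa)}B$. "W.h.p." means with probability tending to one. "Overwhelming" probability is $1-O(n^{-C})$ for every $C$. Set

$$\ell=n^{-1/4}\max(\sigma-1,n^{-1/2}),\qquad\gamma=n^{c/2}\ell,\qquad\nu=n^{-c}/\ell.$$

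These will be the interaction strength, a spectral gap and a density of growth rates. Define $\theta_0>1$ by $n^{3/4}e^{-2n(\theta_0-1)^2}=\nu$, so that $c\log n\le2n(\theta_0-1)^2\le\log n$. We take $c_0=\sqrt c/2$. Then, for $|\theta-\theta_0|\le n^{-1/2}$,

$$\mu:=\theta-1/\sigma\in\big[\tfrac12n^{1/4}\ell,\ n^{1/4}\ell\log n\big].\tag{3}$$

By orthogonal invariance we may write $J=\sigma OTO^{\mathsf T}$, where $T$ has independent $\mathcal N(0,1/n)$ entries and $O$ is an independent Haar orthogonal matrix. Let $R(z)=(z-T)^{-1}$. Right and left eigenvectors of $T$ are normalized by $|e_j|=1$ and $f_j^{\mathsf T}e_j=1$.

***Clusters in the spectrum.*** A *cluster* consists of $m$ eigenvalues $\lambda_k=\theta+x_k+i\omega_k$, with $|\theta-\theta_0|\le n^{-1/2}$ and $0<\omega_k\le n^{-1/4}\log n$, satisfying four conditions.

- **(C1)** $|x_k|\le n^{-c}\ell$, and the $\lambda_k,\bar\lambda_k$ are the only eigenvalues with $|\operatorname{Re}\lambda-\theta|\le2\gamma$.
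- **(C2)** $|\sum a_k\omega_k|\ge n^{-1/3}$ for every nonzero integer vector with $\sum|a_k|\le4$.
- **(C3)** $|f_k|=n^{1/4+O(\kappa)}$.
- **(C4)** Let $Q$ be the spectral projection on all eigenvalues other than the $\lambda_k,\bar\lambda_k$. On the lines $\operatorname{Re}z=\theta\pm\gamma$, we have $\|TR(z)Q\|_{HS}+|\operatorname{tr}TR(z)Q|\preccurlyeq n^{1/4}/\gamma$.

**Proposition 3.** *W.h.p. $T$ has $\lceil n^c\rceil$ disjoint clusters, and the Gram matrix of all their vectors $e_k,\bar e_k$ is within $n^{-1/7}$ of the identity.*

We use $\|T\|\le3$ w.h.p. and the following known facts. Put $\phi(z)=e^{-n\operatorname{Re}(z^2)/2}\operatorname{erfc}(\sqrt{2n}|\operatorname{Im}z|)^{1/2}$.

**(F1)** [9] Given the number of real eigenvalues, the eigenvalue density is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\phi(\lambda_i)$. Given the eigenvalues, in any order, the real Schur form has independent diagonal blocks and independent $\mathcal N(0,1/n)$ entries above them. The block of $x\pm iy$ is $\left(\begin{smallmatrix}x&b\\-b'&x\end{smallmatrix}\right)$, where $bb'=y^2$ and $t=b-b'$ has density proportional to $|t|(t^2+4y^2)^{-1/2}e^{-nt^2/2}$.

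**(F2)** [10,11] The largest real eigenvalue is $1+O(n^{-1/2})$ in probability. The correlation functions $\rho_k$ in the upper half-plane are Pfaffians indexed by the $k$ points and their conjugates. Their entries have modulus

$$\mathcal S(z,w)=\frac{n^{3/2}}{\sqrt{2\pi}}\,|z-w|\,\phi(z)\phi(w)\,\Big|\sum_{j\le n-2}\frac{(nzw)^j}{j!}\Big|.$$

**(F3)** [12, Theorem 2.3] For $f\in C_c^2(\mathbb C)$, bounded $z$ and $n^{-1/2}\le r\le1$, the sum $\sum_jf((\lambda_j-z)/r)$ is within $n^\kappa$ of $\frac n\pi\int_{|\lambda|<1}f((\lambda-z)/r)\,d^2\lambda$, with overwhelming probability.

**(F4)** [12,13] If $||z|-1|\le n^{-1/2}\log^3n$ and $n^{-3/4+\kappa}\le\eta\le1$, the singular values $s_j$ of $z-T$ satisfy $\sum_j\eta^2/(s_j^2+\eta^2)\asymp n\eta^{4/3}$, with overwhelming probability.

A net makes the last two facts uniform in $z$. Apply (F3) to a dyadic decomposition of $1/(z-\lambda)$. For all $1\le|z|\le4$, it gives

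$$\#\{j:|\lambda_j-z|\le2n^{-1/2}\}\preccurlyeq1,\qquad\Big|\sum_{|\lambda_j-z|>n^{-1/2}}\frac1{z-\lambda_j}-\frac nz\Big|\preccurlyeq n^{1/2}.\tag{4}$$

We also need a resolvent bound, which we obtain by a Kac–Rice computation. Let $I(x)=x-1-\log x$.

**Lemma 4.** *Let $b$ be an independent standard complex Gaussian vector, and fix $\varepsilon>0$. For large $n$, $1\le|z|\le4$, $\beta=\operatorname{Im}z\ne0$ and $X\ge n^{3/2+\varepsilon}$, we have $\mathbb P(|R(z)b|^2>X)\le W(z)/X$, where*

$$W(z)=Cn^{3/2}\Big(e^{-nI(|z|^2)}+e^{-\log^2n}+(n\beta^2)^{-C}e^{-n\beta^2/C}\Big).$$

*Proof.* The vector $y=R(z)b$ has density $\pi^{-n}\mathbb E\big[|\det(z-T)|^2e^{-|(z-T)y|^2}\big]$. Up to a phase and a real rotation, $y=\sqrt r(\sqrt{p_1},i\sqrt{p_2},0,\dots)$ with $p_{1,2}=(1\pm s)/2$. On the sphere, $s\in[0,1]$ has density $(n-1)s(1-s^2)^{(n-3)/2}$.

Writing $T_{\cdot j}$ for the columns of $T$, we have $|(z-T)y|^2=r\sum_{j\le2}p_j|T_{\cdot j}-m_j|^2$, where

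$$m_1=(\operatorname{Re}z,-\beta\sqrt{p_2/p_1},0,\dots),\qquad m_2=(\beta\sqrt{p_1/p_2},\operatorname{Re}z,0,\dots).$$

Put $t=n/r$, $t_j=t/(2p_j)$ and $v_j=t_j/(1+t_j)$. Completing the squares, the density of $\log r$ is at most

$$Cn^{3/2}\!\int_0^1\!\frac{s\,|z|^{-2n}\Delta}{(1-s^2)^{3/2}}\exp\Big(-\frac n2\sum_{j\le2}I\Big(\frac{|z|^2}{1+t_j}\Big)-\frac{n\beta^2s^2}{2(p_1+\frac t2)(p_2+\frac t2)}\Big)ds.$$

Here $\Delta$ is the mean of $|\det(z-T)|^2$ when the first two columns have laws $\mathcal N((1-v_j)m_j,v_j/n)$.

Let $c_1,c_2\in\mathbb C^2$ be the means of the first two columns of $z-T$, with zero coordinates omitted. Distinct monomials in the centered entries are orthogonal, so

$$\Delta=|\det(c_1,c_2)|^2d_0+(v_1|c_2|^2+v_2|c_1|^2)\frac{d_1}n+v_1v_2\frac{d_2}{n^2},$$

$$d_i=\sum_k\binom{n-2}k\frac{(k+i)!}{n^k}|z|^{2(n-2-k)}\le Cn^{(i+1)/2}|z|^{2n}.$$

The determinant $\det(c_1,c_2)$ vanishes at $t=0$. Up to factors $Cp_2^{-C}$, we thus have $|c_j|\le|\beta|+t$ and $|\det(c_1,c_2)|\le t(|\beta|+t)$. For $t\le n^{-1/2-\varepsilon}$ this yields

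$$|z|^{-2n}\Delta\le Cp_2^{-C}(1+n\beta^2)/r.$$

For $s\le1/2$, the $I$-terms contribute at most $C(e^{-nI(|z|^2)}+e^{-\log^2n})$, and integration in $s$ absorbs $1+n\beta^2$. For $s\ge1/2$, the $I$-term with $j=2$ is at most $C(1+t_2)^{-C}$. The integrand is then at most $Cr^{-1}(1+n\beta^2)(p_2+t)^{-C}e^{-n\beta^2/(16(p_2+t))}$. Hence the density of $\log r$ is at most $W(z)/r$. Integrate over $r>X$. ∎

Near an eigenvalue, $|R(z)b|\sim|f_j^{\mathsf T}b|/|z-\lambda_j|$. Letting $X\to\infty$ and using Fatou's lemma, we get, for open $U\subset\{1<|z|<4\}$,

$$\mathbb E\sum_{\lambda_j\in U}|f_j|^2\le\int_UW.\tag{5}$$

*Proof of Proposition 3.* **Step 1: a thin strip.** Let $\mathcal I$ be the interval of length $\Gamma=n^{2mc}/\nu$ centered at $\theta_0$. Consider the strip $\operatorname{Re}z\in\mathcal I$, noting that $\Gamma\le n^{-1/4-\alpha+O(c)}$.

In (F2), factor out the last term of the sum. What remains is $\sum_ja_j(zw)^{-j}$ with decreasing coefficients $a_j=\prod_{i<j}(n-2-i)/n\le e^{-j^2/2n}$. Abel summation and $\operatorname{erfc}(t)\le e^{-t^2}/t$ give, for $|z|,|w|\ge1$,

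$$\mathcal S(z,w)\le\frac{Cn|z-w|\,e^{-n[I(|z|^2)+I(|w|^2)]/2}}{\sqrt{|\operatorname{Im}z\operatorname{Im}w|}}\min\Big(1,\frac{|zw|}{\sqrt n\,|zw-1|}\Big).\tag{6}$$

In particular $\rho_1\le Cne^{-nI(|z|^2)}$. The integral of this bound along a vertical line within $\Gamma$ of $\theta_0$ is $O(\nu)$.

In the part of the strip where $n^{1/4}\log n\cdot\operatorname{Im}z\in[1,2]$, the same formula gives $\rho_1=n^{1/4+o(1)}\nu$. There, (6) bounds the relative error in $\rho_2\approx\rho_1\rho_1$ by $n^{o(1)}\min(1,n^{-1}|\operatorname{Im}(z-w)|^{-2})$. By the Markov and Chebyshev inequalities, w.h.p. the strip contains no real eigenvalue and $N=n^{2mc+O(\kappa)}$ conjugate pairs $\lambda_j,\bar\lambda_j$. Their frequencies satisfy $n^{-1/4-O(c)}\le\omega_j\le n^{-1/4}\log n$.

At these heights, (6) gives $\rho_k\le n^{O(c)}\prod_i(ne^{-nI(|z_i|^2)})$ for $k\le4$. First moments then show that w.h.p.:

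- (C2) holds for the whole family $\omega_1,\dots,\omega_N$, since the expected number of violations is at most $n^{-1/12+O(c)}$;
- each $\lambda_j$ is at distance at least $n^{-1/2-O(c)}\gg\Gamma$ from all other eigenvalues;
- no eigenvalue lies within $r=n^{-\kappa}/\nu$ of the two boundary lines;
- no eigenvalue lies in the box $|\operatorname{Re}z-\theta_0|\le2n^{-1/2}$, $|\operatorname{Im}z|\le3n^{-1/2}\log n$.

**Step 2: the regular part of the resolvent.** Take $X=n^{1/2+2\kappa}\nu^2$, which is admissible in Lemma 4 because $\alpha>1/4$. The function $\psi(z)=\mathbb E_b\log_+(|R(z)b|^2/X)$ is subharmonic off the spectrum, and $\mathbb E\psi\le C_p(W/X)^p$ for $0<p\le1$.

Taking $p$ small shows that the integral of $\psi$ over the box is w.h.p. $o(1/n)$. Taking $p=1$ shows that its integral over the $r$-neighborhood of the boundary lines, restricted to $|\operatorname{Im}z|\ge n^{-1/2}\log n$ and $|z|\le4$, is w.h.p. $o(r^2)$. The submean inequality gives $\psi\le1$ on both lines for $|z|\le7/2$. By the Paley–Zygmund inequality, $\|R\|_{HS}^2\le CX$ there. For larger $|z|$ this follows from $\|T\|\le3$.

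By (5) and $|f_j|\le n^{1/4}+n^{-1/4}|f_j|^2$, we also have $\sum_{j\le N}|f_j|/\operatorname{dist}(\operatorname{Re}\lambda_j,\partial\mathcal I)\preccurlyeq n^{1/4}\nu$ w.h.p. Subtract from $R$ its poles in the strip and apply the maximum principle. Throughout the strip,

$$\|R(z)\|_{HS}\preccurlyeq n^{1/4}\nu+\sum_{j\le N}\frac{|f_j|}{|\operatorname{Re}(z-\lambda_j)|}.\tag{7}$$

**Step 3: eigenvectors.** Put the eigenvalues of the strip first in the Schur form, obtaining diagonal blocks $T_1$ of size $2N$ and $T_2$. By (F1), $T_1$ is within $n^{-1/2+O(c)}$ of a normal matrix with the same eigenvalues, and these are $n^{-1/3}$-separated. This proves the assertion on the Gram matrix. It also shows that the first $2N$ coordinates of $f_j$ have norm $1+o(1)$.

Given $T_1$ and $T_2$, the other coordinates of $f_j$ form a centered Gaussian vector. Its mean square is $(1+o(1))K_j^2$, where

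$$K_j=n^{-1/2}\|(\lambda_j-T_2)^{-1}\|_{HS}.$$

Therefore $|f_j|\preccurlyeq1+K_j$ with overwhelming probability, while $|f_j|\le n^{-\kappa}K_j$ has conditional probability $O(n^{-\kappa})$. Moreover, (5) bounds the mean of $\sum K_j^2$ on these events by $n^{1/2+2mc+o(1)}$.

For a lower bound, compare (F4) at $\eta=n^{-3/4+\kappa}$ and at a large constant multiple of $\eta$. This shows that $\lambda_j-T$ has at least three singular values $O(\eta)$. Now put only the block of $\lambda_j$ first. The complementary block is a compression of codimension two, so its resolvent at $\lambda_j$ has norm at least $1/(C\eta)$. The same Gaussian argument gives $|f_j|\ge n^{1/4-2\kappa}$ with conditional probability $1-O(n^{-\kappa})$.

Thus w.h.p. at least $3N/4$ indices satisfy $K_j=n^{1/4+O(\kappa)}$. Call these indices *good*.

**Step 4: the growth rates are nearly independent.** Condition on $N$, on the $\omega_j$ and on $T_2$. By (F1), the real parts have a density on $\mathcal I^N$ proportional to

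$$\prod_{j<k}|\lambda_j-\lambda_k|^2|\lambda_j-\bar\lambda_k|^2\prod_j|\det(\lambda_j-T_2)|^2e^{-n(\operatorname{Re}\lambda_j)^2}.$$

By (4) and Step 1, w.h.p. its $j$-th logarithmic derivative is, everywhere on $\mathcal I^N$,

$$2n\operatorname{Re}(\lambda_j^{-1}-\lambda_j)+O(n^{1/2+O(c)})=O(n^{1/2+O(c)}).$$

Since $N\Gamma n^{1/2+O(c)}\to0$, the density is uniform up to a factor $1+o(1)$. We may therefore take the real parts independent and uniform. Each $K_j$ depends only on its own real part. By Step 3, w.h.p. over the conditioning, the conditional mean of $\sum K_j^2$ is $\preccurlyeq n^{1/2}N$ and the conditional mean number of good indices is at least $N/2$.

**Step 5: coincidences.** Divide $\mathcal I$ into equal cells of length $w\in[n^{-c}\ell,2n^{-c}\ell]$, and put $\Lambda=Nw/\Gamma=n^{-2c+O(\kappa)}$. At least a third of the cells contain on average $\Lambda/4$ or more good points. The expected number of cells with at least $m$ good points, away from the ends of $\mathcal I$ by $3\gamma$, is therefore of order

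$$N\Lambda^{m-1}=n^{2c+O(\kappa)}.$$

These events are negatively correlated [14], so their number is of this order w.h.p.

Condition on $m$ specified points being good and in a cell with center $\theta$. Another point lies within $2\gamma$ of $\theta$ with probability $\preccurlyeq\nu\gamma=n^{-c/2}$. The sum of $(1+K_j)/\max(|\operatorname{Re}\lambda_j-\theta|,\gamma)$ over the other points has mean $\preccurlyeq n^{1/4}\nu$, on average over cells. It thus exceeds $n^{1/4}/\gamma$ with average probability $o(1)$.

By Markov's inequality, only $o(N\Lambda^{m-1})$ of our cells are spoiled in either way, or contain a point with $|f_j|<n^{-\kappa}K_j$. The remaining cells satisfy (C1)–(C3). Condition (C4) follows from (7), from (4), and from $\operatorname{tr}TR=z\operatorname{tr}R-n$. ∎

***The orientation of the modes.*** Fix $T$ as in Proposition 3. Operator norms are too large to treat the nonlinearity as a perturbation, so we use cancellations produced by $O$.

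Write $\langle y,y'\rangle=y^{\mathsf T}y'/n$. Define the Wick product

$$H_k(y_1,\dots,y_k)=\sum_\pi(-1)^{|\pi|}\prod_{\{a,b\}\in\pi}\langle y_a,y_b\rangle\prod_{a\text{ unmatched}}y_a,$$

where $\pi$ runs over partial matchings and vectors multiply coordinatewise. Put $\mathsf H_k(y_1,\dots,y_k)=O^{\mathsf T}H_k(Oy_1,\dots,Oy_k)$ for odd $3\le k\le99$.

For a given cluster, let $M\preccurlyeq n^{1/4}/\gamma$ be the bound in (C4), and let $E_k=\sqrt n\,e_k$. We define two families of vectors recursively.

- *Atoms of depth $0$* are the $E_k$, the $\bar E_k$, the $\sqrt nf_k/|f_k|$, and $\sqrt n$ times the coordinate vectors.
- *Sources of depth $j$* are values of some $\mathsf H_k$ on atoms of depth $j$.
- *Atoms of depth $j+1$* are those of depth $j$, together with the vectors $Ah$, where $h$ is a source of depth $j$ and $A=\sqrt nM^{-1}TR(z)Q$ with $\operatorname{Re}z=\theta\pm\gamma$.

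**Lemma 5.** *For every fixed depth, with overwhelming probability, all atoms $y$ and sources $h$ of all clusters satisfy*

$$|y|\le n^{1/2+\kappa},\qquad\|Oy\|_\infty\le n^\kappa,\qquad|f_k^{\mathsf T}h|\le n^\kappa|f_k|.$$

*Proof.* We use the conditioning method of Bolthausen and of orthogonal message passing [15]. Write $\prec$ for a bound that holds with overwhelming probability up to every factor $n^\varepsilon$.

Each atom or source is an expression of bounded size. The matrices $A$ are polynomially Lipschitz in $z$ and decay like $1/|z|$. By a net, it suffices to treat one expression. By taking real and imaginary parts, we may assume everything real. We use only $\|A\|_{HS}+|\operatorname{tr}A|\le\sqrt n$.

Reveal $O$ on the test vector $f_k$, and then as needed to evaluate the expression. This produces boundedly many orthonormal vectors $u_j$ and their images $v_j=Ou_j$. A *forward* step applies $O$ to a new direction, and a *backward* step applies $O^{\mathsf T}$. The answer is uniform on the unit sphere orthogonal to the earlier vectors on its side. Hence there are independent standard Gaussian vectors $g_j$ with $|\sqrt nv_j-g_j|\prec1$ at forward steps and $|\sqrt nu_j-g_j|\prec1$ at backward steps.

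We claim inductively that every atom satisfies $|y|\prec\sqrt n$, and $|g_l^{\mathsf T}y|\prec\sqrt n$ for every backward index $l$. This is clear at depth $0$. It implies

$$Oy=\sum_{j\text{ forward}}a_jg_j+e,\qquad|a_j|,\ |e|\prec1,$$

and so $\|Oy\|_\infty\prec1$.

Insert such expansions into $H_k$. Any term containing an error $e$ has norm $\prec1$. So does the change caused by replacing $\langle g_a,g_b\rangle$ with $\delta_{ab}$. What remains is a combination of Gaussian Wick polynomials of degree at least three, applied coordinatewise. These are uncorrelated with each forward $g_j$, so their scalar products with $g_j$ are $\prec\sqrt n$.

The source therefore satisfies $|h|\prec\sqrt n$, and $|u_j^{\mathsf T}h|\prec1$ for forward $j$. This proves the bound on $f_k^{\mathsf T}h$ and gives

$$h=\sum_{j\text{ backward}}a_j'g_j+e',\qquad|a_j'|,\ |e'|\prec1.$$

Finally, $|Ag_j|$, $|A^{\mathsf T}g_l|$ and $|g_l^{\mathsf T}Ag_j|$ are $\prec\sqrt n$, the last by the trace bound. The claim follows for $Ah$. ∎

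The interaction matrix of a cluster is

$$\mathcal A_{kj}=-\frac{\sigma\mu}{\sqrt n}(2-\delta_{kj})\operatorname{Re}\big[\lambda_kf_k^{\mathsf T}\mathsf H_3(E_k,E_j,\bar E_j)\big].\tag{8}$$

**Lemma 6.** *There is a scale $s_n=n^{-O(\kappa)}\ell$ such that, for any fixed real $m\times m$ matrix $A^*$ and any $\eta>0$, w.h.p. some cluster satisfies $\|\mathcal A/s_n-A^*\|\le\eta$.*

*Proof.* Let $\mathcal U$ be the real span of the real and imaginary parts of all cluster eigenvectors. Its dimension is $O(n^c)$. Reveal $O$ on $\mathcal U$. Up to relative errors $n^{-1/7+O(c)}$, the $OE_k$ are independent standard complex Gaussian vectors $Z_k$.

To the same accuracy, $h_{kj}=H_3(OE_k,OE_j,O\bar E_j)$ equals $Z_k(|Z_j|^2-1-\delta_{kj})$. These polynomials and their conjugates are mutually orthogonal, with mean squares $1+\delta_{kj}$. After normalization, the real and imaginary parts of all the $h_{kj}$ thus have a Gram matrix within $n^{-1/8}$ of the identity.

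Expanding trilinearly in an orthonormal basis of $\mathcal U$, as in Lemma 5, shows that their projections on $O\mathcal U$ have norm at most $n^{O(c)}$. The projection of $f_k$ on $\mathcal U$ has norm at most $2$, by biorthogonality.

On the orthogonal complements, $O$ is still Haar. It follows that $O^{\mathsf T}$ maps an orthonormal frame to $G(G^{\mathsf T}G)^{-1/2}$, where $G$ has independent standard Gaussian columns in $\mathcal U^\perp$. Consequently the numbers $f_k^{\mathsf T}O^{\mathsf T}h_{kj}$ are, jointly and up to errors $n^{-1/9}|f_k|$, independent circular Gaussians of variance $(1+\delta_{kj}+o(1))|f_k|^2$.

By (3) and (C3), the $\mathcal A_{kj}$ are within $n^{-1/10}\ell$ of independent centered Gaussians with standard deviations $n^{O(\kappa)}\ell$. Let $s_n$ be a common lower bound for these deviations. Each cluster succeeds independently with probability at least $n^{-O(\kappa)}$, and there are $n^c$ clusters. ∎

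***Reduction to a competition between modes.*** For $u\in\mathbb R^m$, let $p_k(u)=e^{u_k}/\sum_je^{u_j}$.

**Proposition 7.** *Fix $A^*$, constants $\eta,\Theta>0$, and a smooth cutoff $\chi(u)$ that is a compactly supported function of $(u_k-u_m)_{k<m}$. W.h.p. there are linear forms $L_k$ and, for each $u^0\in\mathbb R^m$, paths $u(\tau)$ and $x(\tau)$ with $u(0)=u^0$, such that:*

*(i) $x(0)$ is continuous in $u^0$, the paths $x$ are uniformly bounded, and $|L_kx|^2=\frac12nv(\tau)p_k(u)$ with $v\asymp\mu$;*

*(ii) whenever $|\tau-\tau'|\le\Theta/s_n$,*

$$\Big|u(\tau)-u(\tau')-s_n\int_{\tau'}^\tau\chi(u)A^*p(u)\Big|\le\eta;$$

*(iii) on any interval where $\chi(u)=1$, the path $x$ solves (1) exactly, after a time change with $d\tau/dt=1+o(1)$ uniformly.*

*Proof.* Choose a cluster by Lemma 6, with a sufficiently small tolerance, and put $L_k=f_k^{\mathsf T}O^{\mathsf T}$.

**Step 1: removing the common damping.** Let $S_0$ be the Taylor polynomial of $S$ of degree $99$. For a standard normal $Z$, put $a_k(q)=\mathbb ES_0^{(k)}(\sqrt qZ)/k!$. Then $a_3(0)=-1/3$, and $1/a_1(q)=1+qa_*(q)$ with $a_*(0)=1$. We seek

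$$x=\sqrt v\,Ow,\qquad v=\sigma\mu/B,\qquad q=v\langle w,w\rangle,\qquad d\tau=\sigma a_1(q)\,dt.$$

The Hermite expansion of $S_0$ gives

$$\mathcal N:=\frac{O^{\mathsf T}S(x)}{\sqrt v\,a_1(q)}-w=\sum_{k\ge3}\frac{a_k(q)}{a_1(q)}v^{(k-1)/2}\mathsf H_k(w,\dots,w)+\text{Taylor remainder}.$$

Consider paths $(u,\vartheta):\mathbb R\to\mathbb R^{2m}$ whose components are $\gamma/8$-Lipschitz. Set $g^2=\sum e^{u_k}$, $\xi_k=\sqrt{p_k(u)}\,e^{i\vartheta_k}$, and

$$w=w_P+w_Q,\qquad w_P=\sqrt2\operatorname{Re}\sum_k\xi_ke^{i\omega_k\tau}E_k.$$

Let $\mathcal G$ be the convolution kernel with Fourier symbol $TR(\theta+i\omega)Q$, and let $\mathcal E(\tau)=2\mu e^{-2\mu\tau}1_{\tau>0}$. We impose

$$w_Q=g^{-1}\,\mathcal G*(g\mathcal N),\qquad B=g^{-2}\,\mathcal E*\big(g^2\langle w,w\rangle a_*(q)\big),\tag{9}$$

$$(u_k/2+i\vartheta_k)'=x_k+\chi(u)\,\xi_k^{-1}e^{-i\omega_k\tau}\sqrt{2/n}\,\lambda_kf_k^{\mathsf T}\mathcal N.\tag{10}$$

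Where $\chi=1$, these equations say that

$$(gw)'=(T-\theta)gw+gT\mathcal N,\qquad\big(\log(\sqrt v/g)\big)'=\theta-1/(\sigma a_1(q)).$$

Together they give (1). It remains to solve (9) and (10).

**Step 2: norms.** Let $|\cdot|_j$ and $|\cdot|_j^*$ be the gauges of the closed absolutely convex hulls of the atoms and of the sources of depth $j$. The bounds of Lemma 5 extend to these hulls. In particular,

$$|y|_j\le|y|_0\le|y|\le n^{1/2+\kappa}|y|_j.\tag{11}$$

Choose a smooth compactly supported partition of unity $\psi_i(\tau)=\psi(\gamma\tau-i)$, $i\in\mathbb Z$. Define

$$\|y\|_j=\sup_i\int|\widehat{\psi_iy}(\omega)|_j\,d\omega,$$

and define $\|\cdot\|_j^*$ and the scalar norm $\|\cdot\|$ likewise. These norms dominate the supremum norm and are unchanged by multiplication by $e^{i\omega\tau}$. Multiplication by scalar functions is bounded, and so are the multilinear maps $\mathsf H_k$ from $\|\cdot\|_j$ to $\|\cdot\|_j^*$. The inequality $\int|\hat f|\le C(\|f\|_{L^2}\|f'\|_{L^2})^{1/2}$ controls Lipschitz scalar functions and gives $\|w_P\|_0\le C$.

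By (C1), the kernels $e^{\pm\gamma\tau}\mathcal G$ have symbols $TR(\theta\mp\gamma+i\omega)Q$. These map sources to $M/\sqrt n$ times atoms. Choosing the appropriate sign, the contribution of window $i'$ to window $i$ gains a factor $e^{-|i-i'|}$. The weights $g$ and $g^2$ cost at most $Ce^{|i-i'|/8}$. Hence

$$\|g^{-1}\mathcal G*(gh)\|_{j+1}\le CMn^{-1/2}\|h\|_j^*,\qquad\|g^{-2}\mathcal E*(g^2f)\|\le C\|f\|.\tag{12}$$

These estimates remain valid for the *weighted* norms obtained by inserting $e^{-|i|/8}$ in the supremum. So do the multilinear estimates, with one weighted argument.

**Step 3: solving (9) for a given path.** Put $\rho=n^{-c/2}$, so that $\mu M/\sqrt n\preccurlyeq\rho$. Give the real unknown $\mathbf w=(w_Q,B-1)$ the norms

$$N_j(\mathbf w)=\rho^{-1/2}\|w_Q\|_j+\|B-1\|.$$

Let $\mathcal B_j=\{N_j\le\rho^{1/4}\}$, and write (9) as $\mathbf w=F(\mathbf w)$. For each fixed $j$, the following bounds hold on $\mathcal B_j$.

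- The polynomial part of $\mathcal N$ has source norm and Lipschitz constant $\preccurlyeq\mu$.
- Each coordinate of $Ow$ has norm $\preccurlyeq1$, and $\mu\le n^{-1/4}$. By analyticity, the Taylor remainder and its Lipschitz constant are $O(n^{-9})$. They stay negligible after applying $\mathcal G$ or $f_k$ and changing norms by (11).
- $\|\langle w,w\rangle-1\|\preccurlyeq n^{-1/7}+\rho^{3/4}$, and $\langle w,w\rangle$ has Lipschitz constant $\preccurlyeq\rho^{1/2}$ with respect to $N_j$.
- The function $g^{-2}\mathcal E*g^2-1$ is $O(\gamma/\mu)$ with derivative $O(\gamma)$. Its norm is therefore $O(\sqrt{\gamma/\mu})\le n^{-1/9}$.

By (12), $F$ maps $\mathcal B_j$ into $\frac12\mathcal B_{j+1}$, with Lipschitz constant at most $n^{-c/5}$ from $N_j$ to $N_{j+1}$.

The increase of depth is harmless, because (11) gives $N_0\le nN_j$ for every fixed $j$. Take $L=\lceil15/c\rceil$. Then $F^L$ is $n^{-2}$-Lipschitz for $N_0$ on $\mathcal B_{L+1}$. It moves $F^L(0)$ by at most $n^{-2}$, so it preserves the $N_0$-ball of radius $1/n$ around that point. This ball lies in $\mathcal B_L$ and therefore contains a fixed point $\mathbf w$ of $F^L$. Since $F(\mathbf w)\in\mathcal B_{L+1}$ is also fixed by $F^L$, we get $F(\mathbf w)=\mathbf w$.

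**Step 4: solving (10).** If two paths differ by $\Delta$, define their distance as

$$\mathsf d=|\Delta(0)|+\gamma^{-1}\operatorname*{ess\,sup}_\tau e^{-\gamma|\tau|/8}|\Delta'(\tau)|.$$

Along the segment joining them, the variations of $\xi$ and $\log g$ have weighted norm $O(\mathsf d)$. Write $N_j'$ for the weighted version of $N_j$. Step 3 then gives, for the corresponding solutions and $L\le j<2L$,

$$N'_{j+1}(\mathbf w-\tilde{\mathbf w})\le n^{-c/5}N'_j(\mathbf w-\tilde{\mathbf w})+n^{O(\kappa)}\mathsf d.$$

Iterating and using $N_L'\le nN_{2L}'$ yields $N'_{2L}(\mathbf w-\tilde{\mathbf w})\preccurlyeq\mathsf d$.

By Lemma 5 and (C3), the right side of (10) is $\preccurlyeq\mu n^{-1/4}\preccurlyeq\ell$. Its weighted variation is $\preccurlyeq\ell\,\mathsf d$. Since $\ell/\gamma=n^{-c/2}$, integrating (10) from $(u^0,0)$ is a contraction of the complete space of paths. Its fixed point depends continuously on $u^0$. This proves (i) and (iii).

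**Step 5: averaging.** In (10), we may drop $x_k$ and replace $\mathcal N$ by $-\frac13\sigma\mu\,\mathsf H_3(w_P,w_P,w_P)$. The error is $\preccurlyeq\rho^{1/4}\ell$, hence $o(s_n)$.

Expand the cubic. Its resonant terms contribute exactly $\chi(u)\sum_j\mathcal A_{kj}p_j(u)$ to $u_k'$. By (C2), every other term oscillates with frequency at least $n^{-1/3}$. Its amplitude is $\preccurlyeq\ell$, with derivative $\preccurlyeq\ell^2$. Integration by parts over a time $\Theta/s_n$ bounds its contribution by $n^{1/3+O(\kappa)}\ell=o(1)$. Lemma 6 now gives (ii). ∎

***Choosing the competition.*** It remains to solve a deterministic problem. Lotka–Volterra and replicator systems are known to carry very general dynamics on level sets of conserved quantities [16]. Such level sets need not survive perturbation, so we need a version with a trapping region. We obtain it by placing the signal on an oscillating carrier.

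Say that a local flow $\Phi$ *simulates* $\varphi$ with precision $\delta'$ if there are a compact set $\mathcal K$, a time $\Theta$, and continuous maps $\iota_0:D\to\mathcal K$ and $Y_0$ with the following properties. The flow exists from $\mathcal K$ up to time $3\Theta$, the map $Y_0$ is defined near $\Phi_{[0,3\Theta]}(\mathcal K)$, $Y_0\circ\iota_0=\mathrm{id}$, and

$$\Phi_\Theta(\mathcal K)\subset\operatorname{int}\mathcal K,\qquad|Y_0\circ\Phi_{s\Theta}-\varphi_s\circ Y_0|<\delta'\ \text{ on }\mathcal K,\ \ 0\le s\le3.\tag{13}$$

This property persists under locally uniformly small changes of the vector field.

**Lemma 8.** *For every $\delta'>0$ there are $m$ and $A^*$ such that $u'=A^*p(u)$, in the variables $(u_k-u_m)_{k<m}$, simulates $\varphi$ with precision $\delta'$.*

*Proof.* For $a\in\mathbb C$ and $r>0$, consider the filter

$$W'=\operatorname{Re}(ae^{it})+r(1-e^W).$$

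The equation for $e^{-W}$ is linear, with mean decay rate $r$. All solutions therefore approach the periodic solution $W_a$ given by

$$e^{-W_a(t)}=e^{-\operatorname{Im}(ae^{it})}\int_0^\infty re^{-rt'}e^{\operatorname{Im}(ae^{i(t-t')})}\,dt'.$$

Let $G_r(a)$ be the time average of $e^{-it}e^{W_a(t)}$. As $r\to0$, locally uniformly,

$$G_r(a)\to-\frac{ia}{|a|}\frac{I_1(|a|)}{I_0(|a|)}=-2ia\sum_l\frac1{|a|^2+j_l^2}.$$

Here $I_0,I_1$ are modified Bessel functions and the $j_l$ are the positive zeros of the Bessel function $J_0$. Every power $a|a|^{2k}$ has a nonzero coefficient in this limit.

Consider the closed span of the functions $\zeta\mapsto G_r(a\cdot\zeta)$ on a ball of $\mathbb C^{1+d}$, where now $a\in\mathbb C^{1+d}$. Scaling $a$ shows that it contains each $(a\cdot\zeta)|a\cdot\zeta|^{2k}$. By polarization it contains all monomials of degree $k+1$ in $\zeta$ and $k$ in $\bar\zeta$. By Stone–Weierstrass and averaging over the circle, it contains every continuous $V$ with $V(e^{i\beta}\zeta)=e^{i\beta}V(\zeta)$.

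Write $\varrho=|\zeta_0|$ and $y+i\tilde y=(\zeta_1,\dots,\zeta_d)/\zeta_0$. Let $V$ be the equivariant vector field for which $y$ follows $\varphi$, $\varrho'=1-\varrho$, $\tilde y'=-\tilde y$, and $\arg\zeta_0$ is constant. Cut it off near $\zeta_0=0$. Its time-one map sends

$$\mathcal K_0=\{1/2\le\varrho\le2,\ y\in D,\ |\tilde y|\le1\}$$

into its interior. Approximate $V$ by a finite sum $\tilde V=\sum_jb_jG_{r_j}(a_j\cdot\zeta)$, and consider

$$z'=iz+\epsilon\sum_jb_je^{W_j},\qquad W_j'=\operatorname{Re}(a_j\cdot z)+r_j(1-e^{W_j}).\tag{14}$$

The envelope $\zeta=e^{-it}z$ moves at speed $O(\epsilon)$ while the $W_j$ are bounded. The linear equation for $e^{-W_j}$ then keeps $W_j$ bounded, and within $O(\epsilon+e^{-r_jt/2})$ of the periodic response to $a_j\cdot\zeta(t)$. Averaging over each period shows that $\zeta$ follows $\zeta'=\epsilon\tilde V(\zeta)$ up to $o(1)$ for $t\le3/\epsilon$.

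For small $\epsilon$, (14) therefore simulates $\varphi$. We take $\Theta=1/\epsilon$, $Y_0=\operatorname{Re}((z_1,\dots,z_d)/z_0)$, $\iota_0(y)=((1,y),0)$, and $\mathcal K=\mathcal K_0\times\{\max|W_j|\le C\}$ with $C$ large.

On the right side of (14), replace each real coordinate $Z$ of $z$ by $(e^{hZ}-1)/h$. This is a small perturbation when $h$ is small. In the variables $U=(hZ,W)\in\mathbb R^{m-1}$, the system has the Lotka–Volterra form $U'=\mathbf r+\mathbf Be^U$.

Finally, following Hofbauer [17], set $u_k-u_m=U_k+\log h'$, $A^*_{km}=\mathbf r_k$ and $A^*_{kj}=\mathbf B_{kj}/h'$ for $k,j<m$, and let the last row of $A^*$ vanish. Then

$$U'=\frac{\mathbf r+\mathbf Be^U}{1+h'\sum_je^{U_j}},$$

which is a further small perturbation as $h'\to0$. ∎

*Proof of Theorem 1.* Apply Lemma 8 with small $\delta'$. Apply Proposition 7 with time span $3\Theta$, small $\eta$, and $\chi=1$ near $\Phi_{[0,3\Theta]}(\mathcal K)$. Start the paths at the points of $\iota_0(D)$, with $u_m=0$.

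By (ii), Gronwall's inequality and (13), each path returns to $\mathcal K$ at every positive multiple of $t_n=\Theta/s_n$ and never leaves $\{\chi=1\}$. By (iii), it gives a solution of (1) for all positive times.

On each interval $[jt_n,(j+3)t_n]$, the readout is within $2\delta'$ of a time-rescaled orbit of $\varphi$. Since $d\tau/dt=1+o(1)$ and the target field is Lipschitz, (b) holds from every starting time once $\delta'$ is small.

Let $\iota$ give the initial states, and let $\mathcal X$ be the closure of the union of these forward orbits. By (i), $\mathcal X$ is compact and $Y$ is continuous on it. So (b) extends to $\mathcal X$. The bound on $t_n$ follows because $\kappa$ is arbitrarily small. ∎

*Proof of Corollary 2.* We use a crossing argument, as in [18]. Let $H$ be Smale's horseshoe, realized as the period map of a smooth $1$-periodic planar vector field that points inward on a large disc. The unit square contains disjoint closed vertical strips $V_0,V_1$ with $H(V_i)\subset\mathbb R\times(0,1)$. The vertical sides of each strip are mapped strictly beyond opposite sides of the square.

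Make the field autonomous by adding a clock $\varrho e^{2\pi i\beta}$ with $\varrho'=1-\varrho$ and $\beta'=1$. Apply Theorem 1 in $\mathbb R^4$, with $D$ the product of the annulus $1/2\le\varrho\le2$ and the disc. Start with clock value $1$ and planar coordinate $y=(a,1/2)$, for $a\in[0,1]$.

Let $\beta_a(s)$ be the lifted phase of the readout at time $st_n$. The smoothed phase $\int_0^1\beta_a(s+s')\,ds'-1/2$ is within $O(\delta)$ of $\beta_a(s)$ and has derivative $1+O(\delta)$. It reaches each integer $k\ge1$ at a time that is continuous in $a$. The planar readouts at these times are thus continuous and satisfy

$$y_{k+1}(a)=H(y_k(a))+O(\delta).$$

For small $\delta$, any interval of parameters on which $y_k$ crosses the square horizontally has two subintervals, with $y_k$ in $V_0$ and in $V_1$ respectively, on which $y_{k+1}$ crosses it again. So all $2^k$ itineraries of length $k$ occur.

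Two orbits whose readouts stay sufficiently close up to time $2kt_n$ have close phases, hence close sampling times and the same itinerary. Since $Y$ is uniformly continuous on $\mathcal X$, we obtain $2^k$ orbits separated by a distance independent of $k$. The entropy is at least $\log2/(2t_n)$. ∎

***Perspectives.*** At finite size, chaotic orbits are present at and slightly below $\sigma=1$, where the limiting topological complexity of [2–4] vanishes. Their construction uses no equilibrium other than the origin. It relies on the number of weakly unstable modes, which makes rare coincidences of growth rates likely to occur somewhere in the spectrum.

We expect the invariant sets to be of saddle type, because modes outside the cluster grow faster. The theorem says nothing about typical initial conditions, and our entropy bound tends to zero with $n$. A heuristic count suggests that $m$-mode dynamics first appears near $\sigma=1-\sqrt{\log n/(8mn)}$, giving a cascade that accumulates at the critical point. We have not proved these thresholds, and we have not treated non-Gaussian couplings or fixed $\sigma>1$.

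---

[1] H. Sompolinsky, A. Crisanti, H.-J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] G. Wainrib, J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).

[3] J. Stubenrauch, C. Keup, A. Kurth, M. Helias, A. van Meegen, Phys. Rev. Research **7**, 023203 (2025).

[4] J. Touboul, arXiv:2612.43803.

[5] R. Engelken, F. Wolf, L. F. Abbott, Phys. Rev. Research **5**, 043044 (2023); D. G. Clark, arXiv:2610.12426.

[6] B. Cessac, B. Doyon, M. Quoy, M. Samuelides, Physica D **74**, 24 (1994); G. Wainrib, L. C. García del Molino, arXiv:1301.3779.

[7] K. Funahashi, Y. Nakamura, Neural Networks **6**, 801 (1993); D. Sussillo, L. F. Abbott, Neuron **63**, 544 (2009).

[8] P. Poláčik, J. Differential Equations **119**, 24 (1995).

[9] N. Lehmann, H.-J. Sommers, Phys. Rev. Lett. **67**, 941 (1991); A. Edelman, J. Multivariate Anal. **60**, 203 (1997).

[10] A. Borodin, C. D. Sinclair, Commun. Math. Phys. **291**, 177 (2009); H.-J. Sommers, W. Wieczorek, J. Phys. A **41**, 405003 (2008).

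[11] B. Rider, C. D. Sinclair, Ann. Appl. Probab. **24**, 1621 (2014); G. Cipolloni, L. Erdős, D. Schröder, Y. Xu, arXiv:2206.04443.

[12] J. Alt, L. Erdős, T. Krüger, Probab. Math. Phys. **2**, 221 (2021).

[13] G. Cipolloni, L. Erdős, D. Schröder, Probab. Theory Relat. Fields **179**, 1 (2021).

[14] D. Dubhashi, D. Ranjan, Random Structures Algorithms **13**, 99 (1998).

[15] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); J. Ma, L. Ping, IEEE Access **5**, 2020 (2017); S. Rangan, P. Schniter, A. K. Fletcher, IEEE Trans. Inf. Theory **65**, 6664 (2019).

[16] L. Brenig, Phys. Lett. A **133**, 378 (1988); V. Kozlov, S. Vakulenko, Nonlinearity **26**, 2299 (2013); G. P. Andrade, R. Frongillo, G. Piliouras, Proc. COLT (2021).

[17] J. Hofbauer, Nonlinear Anal. **5**, 1003 (1981).

[18] J. Kennedy, J. A. Yorke, Trans. Amer. Math. Soc. **353**, 2513 (2001).
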